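# Steepest descent method on a symmetric space: what can replace convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convexity of $\phi$ makes the trajectories of

$$\dot x(t)+\mathrm{grad}\,\phi(x(t))=0$$

minimize $\phi$, and it is preserved by sums and by isometries. On a compact manifold, however, only constants are convex. We determine its possible substitutes on all Riemannian symmetric spaces. Let $\phi$ be continuous and coercive, and consider the finite sums of copies of $\phi$ under the group generated by the geodesic symmetries. These sums have no non-global local minimizer if and only if $\phi$ is a convex function plus a height function of a symmetric R-space, onto which the compact factor is mapped equivariantly. In particular, convexity is necessary on Hadamard symmetric spaces. On an arbitrary compact manifold, we study sums of a regular increasing function of the distance, quadratic near zero. They can all be free of non-global local minimizers only if the injectivity radius equals the diameter. In dimension two and in odd dimension, this leaves only round spheres and real projective spaces.

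**Keywords:** Riemannian manifold, steepest descent, convexity, local minimizer, symmetric space, two-piece property

**AMS Subject Classification:** 37N40, 53C35, 53C42, 90C26

## 1 Introduction

Let $(M,\langle.,.\rangle)$ be a complete connected Riemannian manifold of dimension $n$, with distance $\rho(.,.)$. We consider the equation

$$\dot x(t)+\mathrm{grad}\,\phi(x(t))=0 \tag{1}$$

under the assumptions

$$(\mathbf{H_1})\quad\begin{cases}\phi\text{ is }C^1\text{ and its gradient is locally Lipschitz,}\\ \inf\phi>-\infty.\end{cases}$$

Munier [13, Theorem 4] proved that if $\phi$ is convex and has a minimizer, then every trajectory converges to a minimizer. He points out in [13, Remark 2] that this is empty on a compact manifold, and suggests testing convexity on minimizing geodesics only. Since short geodesic arcs are minimizing, this adds no function defined on the whole manifold. We ask whether any other definition could do better.

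Convexity is useful because objectives can be assembled: a convex term may be moved by an isometry, and such terms may be added. We keep these two rules. We cannot require every trajectory to minimize, since a maximizer is stationary. We only exclude the following obstruction.

**Definition 1** *Let $f$ be continuous on a locally compact metric space $X$. A* trap *of $f$ is a nonempty relatively compact open set $U$ such that*

$$\inf_X f<\min_{\overline U}f<\min_{\partial U}f,$$

*where $\min\emptyset=+\infty$.*

A trap contains a local minimizer which is not global. Under $(\mathbf{H_1})$, it also retains every trajectory starting in the nonempty open set $\{p\in U,\ f(p)<\min_{\partial U}f\}$. Given a group $G$ of isometries, we study the families $\mathcal F$ of continuous functions on $M$ such that

$$(\mathbf{H_2})\quad\begin{cases}\text{every member is bounded from below, and some member is coercive,}\\ \phi+\psi\in\mathcal F\text{ and }\phi\circ g\in\mathcal F\text{ for all }\phi,\psi\in\mathcal F,\ g\in G,\\ \text{no member has a trap.}\end{cases}$$

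Coercive means that the sublevel sets are compact. The basic candidate for $\mathcal F$ is the set of finite sums $\sum\phi\circ g_i$ of copies of one coercive function.

Suppose that $M$ is symmetric, and let $G$ be generated by the geodesic symmetries $s_p$. Then $M=H\times C$, where $H$ is a Hadamard symmetric space and $C$ a compact one [17, §8.3]. Our main result, Theorem 3, states that all the members of such a family have the form

$$\phi(x,c)=\psi(x)+\langle\xi,\pi(x,c)\rangle .$$

Here $\psi$ is convex, and $\pi$ is one fixed equivariant map sending each $\{x\}\times C$ onto a symmetric R-space in a Euclidean space. The second term is an objective of eigenvalue or Procrustes type. Conversely, all local minimizers of these functions are global. In particular, on Euclidean space, on hyperbolic space and on positive definite matrices, the class of convex functions cannot be enlarged within $(\mathbf{H_2})$.

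A manifold without isometries still has natural objectives, namely the sums $\sum h(\rho(.,a_i))$ which define centers of mass. For regular increasing $h$, quadratic near zero, Theorem 5 shows that on a compact manifold some of these sums have traps unless it is a Blaschke manifold.

Let us describe earlier work. Linear spaces of functions without traps on a compact manifold are closely related to the two-piece property of Banchoff and Kuiper [1, 11]. Lemmas 1(ii) and 3 adapt arguments of Kuiper. Kelly [9] classified the equivariant embeddings of irreducible compact symmetric spaces with this property. Thus Section 4 consists of classical ideas, together with an averaging argument and Ferus's theorem [6]. The good behavior of the resulting functions is also classical [5, 7, 14]. Limits of functions without spurious minima are studied in [8].

Families in which *every critical point* of every positive combination is a minimizer are characterized in [12]. Under that stronger assumption convexity would be immediate here, because $p$ is critical for $\phi+\phi\circ s_p$. The difficulty comes from allowing saddles and maxima. The different problem of making a single function convex by changing the geometry is considered in [4, 15, 16]. To our knowledge, Theorems 1, 3(i) and 5 are new.

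## 2 First results

In this section no symmetry is used.

**Lemma 1** *Let $X$ be a locally compact metric space.*

*(i) A locally uniform limit of continuous functions without traps has no trap.*

*(ii) Let $F,u$ be continuous, and let $\Sigma=\mathrm{argmin}\,F$ be compact and nonempty. If $F+\varepsilon u$ has no trap for all small $\varepsilon>0$, then $u|_\Sigma$ has no trap in $\Sigma$.*

Proof: A trap is certified by strict inequalities between minima over compact sets and the value at one point. These survive small perturbations, which gives (i).

For (ii), let $U\subset\Sigma$ be a trap of $u|_\Sigma$, and let $K\subset U$ be the compact set of minimizers of $u$ on $\overline U$. Choose a relatively compact open set $U'\supset K$ of $X$ whose closure misses $\Sigma\setminus U$. For every compact $A\subset X$,

$$\lim_{\varepsilon\to0^+}\frac{\min_A(F+\varepsilon u)-\min F}{\varepsilon}=\min_{A\cap\Sigma}u .$$

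Apply this to $\Sigma$, $\overline{U'}$ and $\partial U'$. The three limits are strictly increasing, since $\partial U'\cap\Sigma$ is a compact subset of $U\setminus K$. Hence $U'$ is a trap of $F+\varepsilon u$ for small $\varepsilon$. □

**Lemma 2** *Let $\Sigma$ be a compact metric space. If a linear space of continuous functions without traps separates the points of $\Sigma$, then $\Sigma$ is connected.*

Proof: Suppose that $\Sigma$ is the disjoint union of two nonempty compact sets $A$ and $B$. They are open and have no boundary, so $\min_Au=\min_Bu$ for every $u$ in the space. By compactness of $A\times B$, finitely many members define a map $\Phi:\Sigma\to\mathbb R^k$ with $\Phi(A)\cap\Phi(B)=\emptyset$. The equality of the minima says that $\Phi(A)$ and $\Phi(B)$ have the same convex hull. An extreme point of this hull belongs to both sets, a contradiction. □

**Lemma 3** *Let $\Sigma$ be a nonempty compact subset of an $n$-dimensional manifold. Let $\mathcal V$ be a linear space of smooth functions containing the constants, whose differentials span the cotangent space at each point of $\Sigma$. Assume that no restriction $u|_\Sigma$, $u\in\mathcal V$, has a trap.*

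*Then there is $p\in\Sigma$ such that every $u\in\mathcal V$ with zero $2$-jet at $p$ vanishes on $\Sigma$. In particular,*

$$\dim\mathcal V|_\Sigma\le (n+1)(n+2)/2 .$$

Proof: Finitely many members define a map $\Phi$ to $\mathbb R^k$ which is an immersion near $\Sigma$. Let $p$ maximize $|\Phi|$ on $\Sigma$. The function $q=\langle\Phi(p),\Phi(p)-\Phi\rangle$ belongs to $\mathcal V$, and

$$q\ge\tfrac12|\Phi-\Phi(p)|^2\quad\text{on }\Sigma .$$

If $u$ has zero $2$-jet at $p$, then $p$ is a strict local minimizer of $(q+tu)|_\Sigma$ for every real $t$. It must be a global one, or a small ball around $p$ would be a trap. So $q+tu\ge0$ on $\Sigma$ for all $t$, and $u|_\Sigma=0$. □

Given $\mathcal F$ satisfying $(\mathbf{H_2})$, we denote by $\mathcal K$ the set of functions, bounded from below, which are locally uniform limits of functions

$$\lambda_0+\sum_{i\ge1}\lambda_i\phi_i\qquad(\text{finite sums},\ \lambda_0\in\mathbb R,\ \lambda_i\ge0,\ \phi_i\in\mathcal F).$$

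By rational approximation of the $\lambda_i$ and Lemma 1(i), $\mathcal K$ is a convex cone satisfying $(\mathbf{H_2})$.

If $G$ is a Lie group and $f\in\mathcal K$, then $\mathcal K$ contains $\int\eta(g)\,f\circ g\,dg$ for every continuous $\eta\ge0$ with compact support. This average is smooth when $\eta$ is smooth and $G$ is transitive. In that case the smooth members are dense in $\mathcal K$.

## 3 Hadamard case

We recall some facts about a symmetric space $H\times C$ (see [17]). The group $G$ generated by the symmetries is a transitive Lie group. Its identity component is the product $T_H\times T_C$ of the transvection groups of the factors, and $T_C$ is compact. For every geodesic $\gamma$ there are transvections $\tau_t$ with $\tau_t\gamma(s)=\gamma(s+t)$.

In this section $M=H$, that is, $M$ is simply connected with nonpositive curvature. Then $p$ is the only fixed point of $s_p$. For $p\neq q$, the map $s_qs_p$ translates the line through $p$ and $q$ by $2\rho(p,q)$. Therefore

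$$S\text{ bounded and }s_pS\subset S\text{ for all }p\in S\quad\Longrightarrow\quad S\text{ has at most one point.} \tag{2}$$

**Theorem 1** *Let $M$ be a Hadamard symmetric space and $G$ the group generated by its symmetries. Under $(\mathbf{H_2})$, every member of $\mathcal F$ is convex.*

Proof: Put $\mathcal V=\mathcal K-\mathcal K$.

*Step 1. The space $\mathcal V$ separates points and directions.* Fix $x$, and let $Z$ be the set of points at which every member of $\mathcal K$ has the same value as at $x$. It is bounded, by coercivity. For $p,z\in Z$ and $f\in\mathcal K$, we have $(f\circ s_p)(z)=(f\circ s_p)(p)=f(p)$. So $s_pZ\subset Z$, and $Z=\{x\}$ by (2).

Suppose that a tangent vector $v$ is annihilated by the differentials of all smooth members of $\mathcal K$. Composing with the $\tau_t$, we see that these members are constant along the geodesic with initial velocity $v$. By density, so is a coercive member. Hence $v=0$.

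*Step 2. Faces.* Choose a sequence $(f_k)$ dense among the nonnegative members of $\mathcal K$, with $f_1$ coercive. Choose $\varepsilon_k>0$ such that $w=\sum\varepsilon_kf_k$ converges locally uniformly. Then $w$ is a coercive member of $\mathcal K$. We call *face* any set

$$S=\mathrm{argmin}\,F,\qquad F=\delta w+f,\quad\delta>0,\ f\in\mathcal K .$$

A face is compact and nonempty. If $u$ is a linear combination of $1$ and finitely many $f_k$, then $F+\varepsilon u\in\mathcal K$ for small $\varepsilon>0$. Such functions $u$ are dense in $\mathcal V$. By Lemma 1, no member of $\mathcal V$ has a trap on $S$.

Lemma 2 now shows that $S$ is connected. Lemma 3, applied to the span of the smooth members of $\mathcal K$, shows by density that $d(S)=\dim\mathcal V|_S$ is finite.

If $g\in G$ and $S\cap gS\ne\emptyset$, then

$$S\cap gS=\mathrm{argmin}\,(F+F\circ g^{-1})$$

is again a face. If it differs from $S$, then $d(S\cap gS)<d(S)$, because $F\circ g^{-1}-\min F$ vanishes on it but not on $S$.

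*Step 3. Every face is a point.* Otherwise, choose a face $S$ with at least two points and with $d(S)$ minimal. Let $p\neq q$ be points of $S$, with midpoint $m$. The face $S\cap s_mS$ contains $p$ and $q$, so it equals $S$. Since $s_m$ is an involution, $s_mS=S$.

As $S$ is connected, $p$ is not isolated in $S$. Letting $q$ tend to $p$ gives $s_pS\subset S$. This holds for every $p\in S$, which contradicts (2).

*Step 4. Conclusion.* Let $\phi\in\mathcal F$, $x\in M$ and $\delta>0$. The function

$$\delta w+\delta\,w\circ s_x+\phi+\phi\circ s_x$$

has a unique minimizer. It is invariant under $s_x$, so this minimizer is $x$. Letting $\delta\to0$, we obtain

$$2\phi(x)\le\phi(y)+\phi(s_xy)\qquad\text{for all }x,y\in M.$$

Thus $\phi$ is continuous and midpoint convex along every geodesic, hence convex. □

**Remark 1** *Both parts of the first line of $(\mathbf{H_2})$ are needed. The polynomials of degree at most two on $\mathbb R^n$ satisfy all the assumptions except boundedness from below. The functions $a\cos x+b\sin x$ on $\mathbb R$ satisfy all except coercivity.*

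## 4 Compact case

On a compact homogeneous manifold, such as a Stiefel or flag manifold, a family satisfying $(\mathbf{H_2})$ has only finitely many degrees of freedom.

**Theorem 2** *Let a compact Lie group $G$ act transitively by isometries on a connected manifold $C$ of dimension $n$, and assume $(\mathbf{H_2})$.*

*(i) The cone $\mathcal K$ is a linear space $V$ of smooth functions, of dimension at most $(n+1)(n+2)/2$.*

*(ii) If $C$ is symmetric and $G$ contains its symmetries, then for all $u\in V$ and $c\in C$,*

$$du(c)=0\quad\Longrightarrow\quad u\circ s_c=u. \tag{3}$$

Proof: Let $f\in\mathcal K$, and let $\eta\ge0$ be continuous on $G$. The averages of $f\circ g$ against $\eta$ and against $\max\eta-\eta$ belong to $\mathcal K$, and their sum is constant. So the opposite of the first average belongs to $\mathcal K$. Letting $\eta$ approach the Dirac mass at the identity gives $-f\in\mathcal K$.

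Thus $\mathcal K$ is a closed invariant linear space. By the Peter–Weyl theorem, its finite-dimensional invariant subspaces have dense union, and they consist of smooth functions.

Let $V'$ be such a subspace, containing the constants, and let $\Phi:C\to V'^*$ be the evaluation map. Its image $N$ is an orbit, hence a compact submanifold of dimension at most $n$, and $\Phi:C\to N$ is a submersion. Regard $V'$ as a space of functions on $N$. These have no trap, since the preimage of a trap would be a trap. Lemma 3 bounds $\dim V'$, and (i) follows.

Now take $V'=V$. By homogeneity, the conclusion of Lemma 3 holds at every point of $N$. The symmetry $s_c$ induces an isometry of an invariant metric on $N$, with differential $-\mathrm{id}$ at $\Phi(c)$. Hence $u-u\circ s_c$ is odd in normal coordinates at this point. If $du(c)=0$, its $2$-jet vanishes there, so it is zero. □

Let us translate (3). Denote by $V_0$ the functions of $V$ with mean zero, and by $N\subset V_0^*$ the image of the evaluation map $\Phi$. The symmetry $s_c$ acts linearly on $V_0^*$ and fixes $\Phi(c)$. Moreover,

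$$\text{the }(-1)\text{-eigenspace of }s_c\text{ is }T_{\Phi(c)}N. \tag{4}$$

Indeed, this eigenspace contains $T_{\Phi(c)}N$. Its dimension is that of the space of $s_c$-odd functions in $V_0$, and by (3) these inject into $T^*_{\Phi(c)}N$.

**Definition 2** *A compact connected submanifold $N$ of a Euclidean space $E$ is* extrinsically symmetric *if, for each $y\in N$, it is invariant under the reflection $\sigma_y$ of $E$ in the affine normal space at $y$. We allow $N$ to be a point.*

By Ferus [6], these submanifolds are the products of standard embeddings of irreducible symmetric R-spaces. The latter were classified in [10]. They are

- the real, complex and quaternionic Grassmannians;
- the spheres, the real quadrics $(S^p\times S^q)/\pm1$ and the complex quadrics;
- the groups $SO(k)$, $U(k)$, $Sp(k)$;
- the spaces $U(k)/O(k)$, $U(2k)/Sp(k)$, $SO(2k)/U(k)$, $Sp(k)/U(k)$;
- six exceptional spaces, among them the Cayley plane.

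We use the following known property [5, 14]:

$$\text{every height function }\langle\xi,.\rangle\text{ on }N\text{ is Morse–Bott, and its local minimizers are global.} \tag{5}$$

On a Grassmannian of projectors $P$, the height functions are $\mathrm{tr}(AP)$. On $SO(k)$, they are $\mathrm{tr}(A^{\mathrm T}X)$.

**Remark 2** *On $S^n$, $n\ge2$, the space $V_0$ is a sum of spaces of spherical harmonics. By (4), it contains at most $n$ independent $s_c$-odd functions. Degrees $1$ and $2$ contribute $n$ each, and every higher degree contributes more. Hence $\mathcal F$ consists either of affine functions or of quadratic forms. On $\mathbb{RP}^n$, only the quadratic forms remain.*

## 5 General symmetric case

Now $M=H\times C$ is any symmetric space, and $G$ is generated by its symmetries.

**Definition 3** *A smooth map $\pi$ from $M$ to an extrinsically symmetric submanifold $N\subset E$ is* admissible *if*

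$$\pi\circ s_p=\sigma_{\pi(p)}\circ\pi\quad\text{for all }p\in M,\qquad\pi(\{x\}\times C)=N\quad\text{for all }x\in H .$$

Each $g\in G$ then acts on $\pi$ through an affine isometry of $E$. So $\pi(x,.)$ has constant rank, and is a submersion onto $N$.

**Theorem 3** *Let $M=H\times C$ be a Riemannian symmetric space and $G$ the group generated by its symmetries.*

*(i) If $\mathcal F$ satisfies $(\mathbf{H_2})$, there is an admissible map $\pi$ such that every $\phi\in\mathcal F$ can be written*

$$\phi(x,c)=\psi(x)+\langle\xi,\pi(x,c)\rangle,\qquad\psi\text{ convex on }H,\quad\xi\in E. \tag{6}$$

*(ii) For any admissible $\pi$, the functions (6) are stable under sums and under $G$, and all their local minimizers are global.*

Proof: We begin with (ii). Stability follows from the equivariance of $\pi$. Let $(x,c)$ be a local minimizer. Since $\pi(x,.)$ is open, $\pi(x,c)$ locally minimizes $\langle\xi,.\rangle$ on $N$. By (5), it does so globally. For $x'$ near $x$, the submersion theorem gives $c'$ near $c$ with $\pi(x',c')=\pi(x,c)$. Hence $x$ is a local, and so a global, minimizer of $\psi$.

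We prove (i) in five steps. Fix $o\in H$.

*Step 1. Averages.* For $f\in\mathcal K$, let $\bar f(x)$ be the mean of $f(x,.)$. This is the average of $f$ under $T_C$, so $\bar f\in\mathcal K$. A trap $U$ of $\bar f$ in $H$ would give the trap $U\times C$ in $M$. The functions $\bar f$ therefore satisfy $(\mathbf{H_2})$ on $H$, and they are convex by Theorem 1.

No nonzero vector of $T_oH$ lies in the kernel of the Hessians of all the smooth averages. Otherwise, using transvections and density, every $\bar f$ would be affine along a geodesic line, contrary to coercivity. Some finite sum of smooth averages thus has a positive definite Hessian at $o$. Adding its reflection at $o$ and a constant, we obtain a smooth convex $b\in\mathcal K$, depending only on $x$, with

$$b(o)=0,\qquad db(o)=0,\qquad B=\mathrm{Hess}\,b(o)>0 .$$

*Step 2. Fibers.* We have $\mathrm{argmin}\,b=\{o\}\times C$. By Lemma 1(ii), the functions $f(o,.)$, $f\in\mathcal K$, have no trap on $C$. They satisfy $(\mathbf{H_2})$ for the compact group $G_C$ generated by the symmetries of $C$. By Theorem 2, their closure is a finite-dimensional linear space $V$. We keep the notation $V_0$, $N$ of Section 4. By invariance under $T_H$, $f(x,.)\in V$ for every $x$.

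Let $\mathcal U$ be the span of the functions $f-\bar f$, with $f\in\mathcal K$ smooth. This space is $G$-invariant, and $u\mapsto u(o,.)$ maps it onto $V_0$. We claim that

$$\text{for each }u\in\mathcal U\text{ there is a smooth function }b_u\text{ on }H\text{ with }b_u+u\in\mathcal K. \tag{7}$$

It is enough to treat $u=\pm(f-\bar f)$, and the sign $+$ is clear. The operators $v\mapsto\int_{T_C}\eta(g)\,v\circ g\,dg$, with $\eta$ continuous, form a linear subspace of $\mathrm{End}\,V$ whose closure contains the identity. So one of them is the identity. With this $\eta$, with $m=\max\eta$ and with normalized Haar measure,

$$m\bar f-f=\int_{T_C}(m-\eta(g))\,f\circ g\,dg\in\mathcal K .$$

This proves (7).

*Step 3. If $u\in\mathcal U$ and $u(o,.)=0$, then $d_xu(o,.)=0$.* Let

$$W=\{d_xu(o,.),\ u\in\mathcal U,\ u(o,.)=0\}\subset T_o^*H\otimes V_0 .$$

Composing with $s_{(o,c)}$ shows that $W$ is invariant under $G_C$, acting on the factor $V_0$. Suppose that $W\neq0$.

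We first find in $W$ a nonzero element of the form $\alpha\otimes\zeta$. An equivariant endomorphism of $V_0$ is given by a $G_C$-invariant kernel on $C\times C$. Any two points of $C$ are exchanged by a symmetry, so the kernel is symmetric and the endomorphism is self-adjoint in $L^2(C)$.

Take an irreducible subspace $W'\subset W$. A basis of $T_oH$ gives equivariant coordinate maps $P_j:W'\to V_0$. One of them, say $P_1$, is injective. Extend $P_jP_1^{-1}$ by zero on the orthogonal complement of $P_1W'$. The extension is self-adjoint, so its image lies in $P_1W'$. By irreducibility it is a scalar there. Thus every $P_j$ is a multiple of $P_1$, and all elements of $W'$ have the required form.

Choose then $u\in\mathcal U$ with $u(o,.)=0$ and $d_xu(o,c)=\zeta(c)\alpha$, where $\alpha\ne0$ and $\zeta\in V_0\setminus\{0\}$. For $f\in\mathcal K$ and $\varepsilon>0$, (7) gives

$$F_\varepsilon=b+\varepsilon\,(b_u-b_u(o)+u)+\varepsilon^2f\in\mathcal K .$$

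Put $\beta=db_u(o)$. Locally uniformly on $T_oH\times C$,

$$\varepsilon^{-2}F_\varepsilon(\exp_o(\varepsilon y),c)\longrightarrow\tfrac12B(y,y)+(\beta+\zeta(c)\alpha)(y)+f(o,c).$$

The limit has no trap. Its minimum with respect to $y$ is

$$-\tfrac12|\beta+\zeta(c)\alpha|^2_{B^{-1}}+f(o,c).$$

This function has no trap on $C$, since the product of a large ball with such a trap would be a trap of the limit. The functions $f(o,.)$ are dense in the linear space $V$, which contains $1$ and $\zeta$. It follows that $-\zeta^2+v$ has no trap for any $v\in V$, on $C$ and hence on $N$.

Now $V$ separates the points of $N$. By Lemmas 1(ii) and 2, the set of maximizers of $\zeta^2$ on $N$ is connected. So $\zeta$ has one sign on this set, and we may assume that $\max\zeta>-\min\zeta$. Since $\zeta$ has mean zero, $\min\zeta<0$. But then $\{\zeta<0\}$ is a trap of $-\zeta^2$. This contradiction proves that $W=0$.

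*Step 4. Restriction to $\{o\}\times C$ is an isomorphism from $\mathcal U$ to $V_0$.* Let $\gamma(t)=\exp_o(ty)$. By Step 3, there is a linear map $A_y$ of $V_0$ with $\partial_yu(o,.)=A_y\,u(o,.)$ for all $u\in\mathcal U$. Applying this to $u\circ\tau_t$ gives

$$\frac d{dt}u(\gamma(t),.)=A_y\,u(\gamma(t),.).$$

Hence $u(o,.)=0$ implies $u=0$.

*Step 5. Construction of $\pi$.* Let $E=\mathcal U^*\simeq V_0^*$, and let $\pi:M\to E$ be the evaluation map. It is equivariant for a linear action of $G$, and $\pi(\{o\}\times C)=N$.

At $p=(o,c)$, the image of $d\pi$ lies in the $(-1)$-eigenspace of $s_p$, which is $T_{\pi(p)}N$ by (4). So the connected orbit $\pi(M)$ has the same dimension as $N$. The $T_C$-orbit $N$ is then open and compact in it, and $\pi(M)=N$. Applying $T_H$, we get $\pi(\{x\}\times C)=N$ for all $x$.

The group $G$ preserves the compact set $N$, which spans $E$. It therefore preserves an inner product on $E$. For this inner product, (4) and equivariance show that every $s_p$ acts as $\sigma_{\pi(p)}$. Thus $N$ is extrinsically symmetric and $\pi$ is admissible.

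Finally, let $\phi\in\mathcal F$. Since $\mathcal U$ is finite-dimensional, smooth approximation gives $\phi-\bar\phi\in\mathcal U$. This is (6), with $\psi=\bar\phi$. □

We can now extend [13, Theorem 4] to compact factors, and give its converse.

**Theorem 4** *Let $M=H\times C$ be a symmetric space which is compact or has finite fundamental group. Let $\phi$ be coercive and satisfy $(\mathbf{H_1})$. Let $\mathcal F$ be the set of finite sums of copies of $\phi$ under the group generated by the symmetries. The following are equivalent.*

*(a) For every $f\in\mathcal F$, steepest descent for $f$ satisfies $f(x(t))\to\min f$ for a dense set of starting points.*

*(b) $\phi$ has the form (6), with $\pi$ admissible and independent of $x$.*

*(c) For every $f\in\mathcal F$, all trajectories converge, and for almost every starting point the limit belongs to $\mathrm{argmin}\,f$.*

Proof: Clearly (c) implies (a). Under (a) there are no traps, so Theorem 3 gives (6). If $M$ is compact, then $H$ is a point and (b) holds.

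Otherwise, fix $x\in H$ and $y\in T_xH$. The $1$-form $\langle\partial_y\pi,d_c\pi\rangle$ on $C$ is invariant under transvections, hence parallel and closed. The fundamental group being finite, it is exact. It thus vanishes somewhere, and so everywhere. Since $\partial_y\pi$ is tangent to $N$ and $d_c\pi$ is onto, $\partial_y\pi=0$. This proves (b).

Assume (b). Every $f\in\mathcal F$ has the same form, so (1) splits into an equation on $H$ and an equation on $C$. On $H$ the objective is convex and coercive, and the trajectories converge to minimizers by [13, Theorem 4].

On $C$ the objective is Morse–Bott by (5), so all trajectories converge. Each critical component which is not minimizing has positive index. Its stable manifold has positive codimension, and hence measure zero. This gives (c). □

**Remark 3** *In Theorem 3, $\pi$ may really depend on $x$. An example is $\phi(x,\theta)=x^2+\cos(\theta-x)$ on the cylinder $\mathbb R\times S^1$.*

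**Remark 4** *If $M$ is compact and locally irreducible, an admissible map is constant or a covering, because the kernel of its differential is invariant under isotropy. The list of Section 4 then shows that some spaces have no substitute for convexity at all. On $SU(3)$, on $SU(k)$ with $k\ge5$, and on the five exceptional compact groups, with bi-invariant metrics and with $G$ as above, $(\mathbf{H_2})$ allows only constants.*

## 6 Manifolds without symmetry

We return to an arbitrary complete connected manifold, of dimension $n\ge2$ and diameter $D\in(0,+\infty]$. Let $h$ be continuous on the range of $\rho$, and assume

$$(\mathbf{H_3})\quad\begin{cases}h\in C^2([0,D)),\quad h'(0)=0<h''(0),\\ h'>0\text{ on }(0,D).\end{cases}$$

Theorem 1 still applies here, in the tangent spaces.

**Theorem 5** *Assume $(\mathbf{H_3})$, and assume that no finite sum $\sum h(\rho(.,a_i))$ has a trap.*

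*(i) The injectivity radius equals $D$ at every point. In particular, if $M$ is compact, it is a Blaschke manifold.*

*(ii) If $M$ is compact and $n$ is $2$ or odd, then $M$ is a round sphere or a real projective space of constant curvature, and $h(r)=A-A'\cos(\pi r/D)$ for some constants $A$ and $A'>0$.*

Proof: Suppose that a point $x$ has a cut point at distance less than $D$. The points joined to $x$ by at least two minimizing geodesics are dense in its cut locus [3]. So there is such a point $a$ with $\ell=\rho(x,a)<D$.

To each minimizing geodesic between $x$ and $a$, associate its unit directions $v\in T_xM$ and $\bar v\in T_aM$, each pointing towards the other end. The pairs $(v,\bar v)$ form a compact subset $\Delta$ of a sphere. It has at least two points, and its two projections are injective. Put

$$c_\Delta(y,z)=\max_{(v,\bar v)\in\Delta}\big(\langle v,y\rangle+\langle\bar v,z\rangle\big).$$

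By the first variation formula and $(\mathbf{H_3})$, we have locally uniformly, as $t\to0^+$,

$$\begin{aligned}h(\rho(\exp_xty,\exp_atz))&=h(\ell)-t\,h'(\ell)\,c_\Delta(y,z)+o(t),\\ h(\rho(\exp_xty,\exp_xty_0))&=h(0)+\tfrac12t^2h''(0)\,|y-y_0|^2+o(t^2).\end{aligned}$$

Positive combinations of the functions $h(\rho(.,a_i))$ have no trap, by Lemma 1(i). Consequently, none of the functions

$$y\in T_xM\longmapsto\lambda|y-y_0|^2-\sum_i\lambda_i\,c_\Delta(y,z_i),\qquad\lambda>0,\ \lambda_i\ge0, \tag{8}$$

has a trap. Indeed, if $U$ were one, then $\exp_x(tU)$ would be a trap of such a combination for small $t$.

This property passes from $\Delta$ to the subset $\Delta'$ where a linear form $(y_1,z_1)$ attains its maximum. To see this, rescale (8) around $y_1$, using

$$c_\Delta(y_1+ty,z_1+tz)=c_\Delta(y_1,z_1)+t\,c_{\Delta'}(y,z)+o(t).$$

A proper subset of this kind has smaller affine dimension. After finitely many replacements, we may assume that $\Delta$ has at least two points, and that every proper such subset is a point.

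The relative boundary of the convex hull of $\Delta$ is then contained in $\Delta$. Since $\Delta$ lies on a sphere, it is a round sphere in its affine hull:

$$\Delta=\{(v_0+L\omega,\ \bar v_0+\bar L\omega),\ \omega\in\mathbb R^k,\ |\omega|=1\},\qquad k\ge1 .$$

The linear maps $L$ and $\bar L$ are injective, because both projections distinguish $\omega$ from $-\omega$. We get

$$c_\Delta(y,z)=\langle v_0,y\rangle+\langle\bar v_0,z\rangle+|L^{\mathrm T}y+\bar L^{\mathrm T}z|,$$

where $\bar L^{\mathrm T}$ is onto. Absorbing the linear terms of (8) into $y_0$, we see that the functions

$$\lambda_0+\lambda|y-y_0|^2-\sum_i\lambda_i|L^{\mathrm T}y-e_i|,\qquad\lambda>0,\ \lambda_i\ge0,\ e_i\in\mathbb R^k,$$

have no trap. They are coercive, and stable under sums and point reflections of $T_xM$. By Theorem 1 they are convex. This is false for $|y|^2-|L^{\mathrm T}y|$, and (i) is proved.

A Blaschke manifold of dimension two or of odd dimension is a sphere or a real projective space of constant curvature. This combines the Bott–Samelson theorem with theorems of Green, Berger, Kazdan, Weinstein and Yang (see [2, Chapters 5 and 7, Appendices D and E] and [18]).

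On these spaces our sums satisfy $(\mathbf{H_2})$, so Remark 2 applies. With curvature $1$, it shows that $h$ is an affine function of $\cos r$ or $\cos2r$ on the sphere, and of $\cos2r$ on the projective space. Since $h$ increases on $[0,D]$, (ii) follows. □

**Remark 5** *Conversely, on every compact rank-one symmetric space, $\cos(\pi\rho(.,a)/D)$ is a height function of the standard embedding, up to an additive constant. So the function $h$ of (ii) produces no trap there. The Blaschke conjecture would imply that these are the only compact examples. We do not prove this in even dimension $n\ge4$.*

## 7 Example: Rosenbrock's function

We show that translations cannot replace the symmetries in Theorem 1. Consider, as in [13, 15], the coercive nonconvex function

$$\phi(x_1,x_2)=100\,(x_2-x_1^2)^2+(1-x_1)^2 .$$

In the coordinates $y=(x_1,x_2-x_1^2)$ it is a strictly convex quadratic, and the metric used in [13] is the Euclidean metric of these coordinates. The translation $x\mapsto x+a$ reads

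$$(y_1,y_2)\longmapsto(y_1+a_1,\ y_2-2a_1y_1+a_2-a_1^2),$$

which is affine. Hence every sum of translates of $\phi$ is a strictly convex quadratic in $y$, and has a single critical point. These sums satisfy $(\mathbf{H_2})$ for the group of translations of $\mathbb R^2$, although $\phi$ is not convex for the Euclidean metric.

Theorem 1 predicts that traps appear once Euclidean point reflections are allowed. Let $s$ be the reflection at $(0,1)$, and put $f=2\phi+\phi\circ s$. Then

$$m(x_1)=\min_{x_2}f(x_1,x_2)=\tfrac{800}3(1-x_1^2)^2+3-2x_1+3x_1^2 .$$

We have $m(1)=4$ and $m(-1)=8<m(0)$. Moreover $m>4$ on $(-\infty,0]$: on $[-\frac12,0]$ the first term is at least $150$, and below $-\frac12$ the remaining terms exceed $4$. So the part of a large disk lying in $\{x_1<0\}$ is a trap of $f$.

**Remark 6** *Smaller groups also allow more families in the compact case. On the unit sphere of $\mathbb C^k$, consider the $U(k)$-invariant family of functions $z^*Az+2\,\mathrm{Re}(b^*z)$, with $A$ Hermitian. At a local minimizer with multiplier $\lambda$, the Hermitian form $A-\lambda I$ is nonnegative on a real hyperplane. This hyperplane meets every complex line nontrivially, so the form is nonnegative everywhere and the minimizer is global. For $k\ge2$ this family mixes the two alternatives of Remark 2. For general transitive compact groups, Theorem 2(i) holds, but we do not give a classification.*

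## References

[1] T.F. Banchoff, *The spherical two-piece property and tight surfaces in spheres*, J. Differential Geom. **4** (1970), 193–205.

[2] A.L. Besse, *Manifolds all of whose geodesics are closed*, Springer, Berlin, 1978.

[3] R.L. Bishop, *Decomposition of cut loci*, Proc. Amer. Math. Soc. **65** (1977), 133–136.

[4] N. Boumal, C. Criscitiello, and Q. Rebjock, *Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972 (2026).

[5] J.J. Duistermaat, J.A.C. Kolk, and V.S. Varadarajan, *Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups*, Compositio Math. **49** (1983), 309–398.

[6] D. Ferus, *Symmetric submanifolds of Euclidean space*, Math. Ann. **247** (1980), 81–93.

[7] U. Helmke and J.B. Moore, *Optimization and dynamical systems*, Springer, London, 1994.

[8] C. Josz, Y. Ouyang, R.Y. Zhang, J. Lavaei, and S. Sojoudi, *A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization*, arXiv:1805.08204 (2018).

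[9] E.F. Kelly, *Tight equivariant imbeddings of symmetric spaces*, J. Differential Geom. **7** (1972), 535–548.

[10] S. Kobayashi and T. Nagano, *On filtered Lie algebras and geometric structures I*, J. Math. Mech. **13** (1964), 875–907.

[11] N.H. Kuiper, *Minimal total absolute curvature for immersions*, Invent. Math. **10** (1970), 209–238.

[12] J.E. Martínez-Legaz, *What is invexity with respect to the same η?*, Taiwanese J. Math. **13** (2009), 753–755.

[13] J. Munier, *Steepest descent method on a Riemannian manifold: the convex case*, Balkan J. Geom. Appl. **12** (2007), 98–106.

[14] M. Takeuchi and S. Kobayashi, *Minimal imbeddings of R-spaces*, J. Differential Geom. **2** (1968), 203–215.

[15] C. Udrişte, *Convex functions and optimization methods on Riemannian manifolds*, Kluwer, Dordrecht, 1994.

[16] Y. Wang and K. Ye, *The sparseness of g-convex functions*, arXiv:2409.14434 (2024).

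[17] J.A. Wolf, *Spaces of constant curvature*, sixth edition, AMS Chelsea, Providence, 2011.

[18] C.T. Yang, *Odd-dimensional wiedersehen manifolds are spheres*, J. Differential Geom. **15** (1980), 91–96.
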